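\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tm}{Tm}
\DeclareMathOperator{\tm}{tm}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Decentralized Inference for Spatial Data\\ with Faulty Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods for spatial data are meant to survive the failure of individual machines. How much failure can be survived when all machines observe the same random field has not been known. We determine the minimax error for the microergodic parameter of a Mat\'ern field with a nugget when $N$ observations are divided evenly among $J$ machines, of which $b\le J/3$ may report arbitrary values. For smoothness $\nu$ and dimension $d\le3$, no division of the data allows an error of smaller order than $\{(1+b^2/J)/N\}^{d/(4\nu+2d)}$. A random division attains this order for all $N$, $J$ and $b$, with no logarithmic factor. Division by area has the rate $(1+b/\sqrt J)N^{-d/(4\nu+2d)}$, which is worse by a power of $b/\sqrt J$. On regular layouts, letting about $b^2/J$ machines share each region restores the optimal rate with two numbers sent per machine. The general lower bound comes from a modified Fisher information that applies to every covariance matrix. In low-rank models with homogeneous machines, it is attained up to a logarithm. We also obtain the minimax rates for Mat\'ern data under adversarial outliers and under differential privacy.
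\end{abstract}

\section{Introduction}

Large spatial datasets are often collected by many satellites or sensors and stored where they were collected. Katzfuss and Hammerling (2017) showed that low-rank models can be fitted to such data by passing small summaries to a server. Shi et al.\ (2025a) removed the server. They wrote the likelihood through an evidence lower bound that is a sum over machines, and optimized it by consensus. A later version accommodates slow machines (Shi et al., 2025b).

A main reason for removing the server is that no single machine should be able to ruin the analysis. Consensus averages, however, are linear in what each machine reports. One miscalibrated or compromised machine can move them arbitrarily far. The existing theory assumes that every report is correct, and so leaves a basic question open: how many faulty machines can spatial inference tolerate, and at what cost? A related question concerns the assignment of sites to machines. Shi et al.\ (2025a) found that their algorithm converges about equally well under random and area-based partitions. We ask whether the partition matters once faults are allowed.

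Without faults, the benchmark is known. On a bounded domain in $d\le3$ dimensions, the variance and range of a Mat\'ern field can be estimated consistently only through one combination, the microergodic parameter (Zhang, 2004). With a nugget, its rate is $N^{-d/(4\nu+2d)}$ (Chen et al., 2000; Tang et al., 2021). See Li et al.\ (2024) and Qaqish et al.\ (2026) for further theory. Estimation in the presence of outliers is an old topic in geostatistics (Cressie and Hawkins, 1980; Genton, 1998). To our knowledge, that literature has no minimax rate, even when each machine holds one observation.

Arbitrary, or Byzantine, faults (Lamport et al., 1982) have been studied extensively for independent data. There, $b$ faulty machines out of $J$, each with $n$ observations, typically add an error of order $b/(J\sqrt n)$ (Qiao and Valiant, 2018; Yin et al., 2018). The closest work to ours is on robust testing of a high-dimensional Gaussian mean, whose sample complexity is known up to logarithmic factors (Narayanan, 2022; Canonne et al., 2023). These results concern identically distributed samples. In our problem there is one realization of the field, the machines see it at different sites, and the adversary can exploit the geometry of those sites.

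This paper makes three contributions. First, we give a lower bound for every Gaussian model with a nugget, in the form of a Fisher information in which faults inflate one of the two nugget terms. We attain it up to a logarithm in low-rank models, using the summaries that Shi et al.\ (2025a) already exchange. Second, for the full Mat\'ern model with unknown nugget, range and trend, we find the exact minimax rate: faults replace $N$ by $N/(1+b^2/J)$. Third, we find the exact rate for regional partitions. It shows that area-based partitions are polynomially suboptimal, and that a suitable overlap between machines is optimal at almost no communication cost.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:method} constructs the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Supplementary Material.

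\section{Preliminaries}\label{sec:pre}

\subsection{Spatial Models and Partitions}

There are $N=nJ$ known sites in $[0,1]^d$. Machine $j$ holds the observations $z_j$ at a known set $S_j$ of $n$ sites, and each observation is held by one machine. Our main model is
\begin{equation}\label{eq:model}
z(s)=\mu(s)+\sigma w_\kappa(s)+\tau\xi(s).
\end{equation}
Here $\mu$ is a smooth trend and the $\xi(s)$ are independent standard normal errors. The field $w_\kappa$ is independent of the errors, and is centered, stationary and Gaussian with spectral density $(\kappa^2+|\omega|^2)^{-\alpha}$, where $\alpha=\nu+d/2$. In this parametrization $\sigma^2$ is a known multiple of the microergodic parameter. Our target is $\sigma$.

We also consider the low-rank model
\begin{equation}\label{eq:lowrank}
z_j=\sigma B_j\eta+\xi_j,\qquad \eta\sim\mathcal N(0,K),\qquad j=1,\ldots,J,
\end{equation}
in which $K$ and the basis matrices $B_j$ are known and the nugget is one. The stacked matrix $B=(B_1^\top,\ldots,B_J^\top)^\top$ has full column rank.

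Two kinds of partition will matter. A \emph{random partition} is drawn uniformly among all divisions of the sites into $J$ sets of size $n$, independently of the data. In a \emph{regional partition}, the domain is cut into $R=L^d$ equal cubes, and each cube contains all the sites of $J/R$ machines. The case $R=J$ is the \emph{area-based} partition.

\subsection{Faulty Machines}

Let $d_H(z,z')$ be the number of machines $j$ with $z_j\ne z'_j$. An adversary sees the partition and all the data, and replaces the data of at most $b$ machines. The bound $b$ is known, but the faulty machines are not. The minimax risk is
\[
\Risk=\inf_{\hat\sigma}\ \sup_{\text{parameters}}\ \E\sup_{z':\,d_H(z,z')\le b}|\hat\sigma(z')-\sigma|.
\]
For a random partition, the expectation also covers the partition. The infimum is over all functions of the reported data, so lower bounds apply to every network and every protocol. Throughout, we write
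\[
a=1+\frac{2\nu}{d},\qquad N_b=\frac{N}{1+b^2/J}.
\]

\subsection{Challenges under Spatial Dependence}

The usual remedy for faults is to take a median of local estimates. Under a random partition, the local estimates are all driven by the same features of one field, so their errors do not average out. Under an area-based partition they are nearly independent, but no other machine can contradict a false report about a region. An optimal method has to combine data across machines and still limit the influence of each one. Discarding suspicious machines and bounding the worst remaining subset does this, but the union bound over subsets costs a logarithmic factor. We avoid that factor by trimming a fixed fraction of the machines, however small $b$ is, and then removing the bias of the trimming exactly.

\section{The Proposed Decentralized Method}\label{sec:method}

\subsection{Local Contrasts}

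We first filter out the smooth part of the data, as in higher-order quadratic variations (see Li et al., 2024). Let $\ell=\lfloor\nu\rfloor+3$, and let $q$ be the dimension of the space of polynomials of degree less than $\ell$. Fix disjoint closed cubes $U_0,\ldots,U_q\subset(0,1)^d$ of equal volume, such that interpolation from this space is uniquely solvable at any $q$ points taken one from each of $U_1,\ldots,U_q$. Such cubes exist by continuity of the interpolation determinant.

A \emph{cell} is a cube of side $h$, and its \emph{boxes} are the rescaled copies of $U_0,\ldots,U_q$ inside it. In each cell we take $M$ sites from every box and arrange them into $M$ disjoint tuples $(s_0,\ldots,s_q)$, with one site per box. For tuple $i$, set
\[
\Delta_i f=\beta_i\{f(s_0)-p_f(s_0)\},\qquad y_i=\Delta_i z,
\]
where $p_f$ interpolates $f$ at $s_1,\ldots,s_q$, and $\beta_i>0$ gives the coefficient vector unit length. By compactness, $\beta_i$ is bounded away from zero. Let $P$ be the total number of tuples, and write
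\[
m=h^{-d},\qquad \rho=h^\nu,\qquad \|y\|_P^2=P^{-1}\sum_i y_i^2,\qquad u_i=\Delta_iw_1,\qquad e_i=\Delta_i\xi.
\]
The $e_i$ are independent standard normal variables, and the $u_i$ are of size $\rho$.

\subsection{Trimming over Subsets of Machines}

Fix a small constant $\gamma\le1/8$ and put $k_0=\lfloor\gamma J\rfloor$. Let $T=(T_G)$ assign a number to each $G\subset[J]=\{1,\ldots,J\}$ with $|G|\ge J-3k_0$. Define
\begin{gather*}
T^{(k)}=\min_{|E|\le k}\ \max_{|E'|\le 3k_0-k}T_{[J]\setminus(E\cup E')},\qquad 0\le k\le3k_0,\\
\Tm_G T_G=\frac{1}{2(k_0+1)}\sum_{k=k_0}^{2k_0}\big\{T^{(k)}-(-T)^{(k)}\big\}.
\end{gather*}
The $T^{(k)}$ act as order statistics for a quantity that is not a sum over machines, and $\Tm$ is their trimmed mean. Taking extremes over deletions and averaging over the depth of deletion are ideas from differential privacy (Fang et al., 2022; Linder et al., 2025).

For a general partition, we tile $[0,1]^d$ with $m$ cells, where $1/h=\lfloor(c_0N_b)^{1/(2\nu+d)}\rfloor$ and $c_0$ is a small constant. The tuples are formed without reference to the partition. Write $i\subset G$ if all sites of tuple $i$ are held by the $J-3k_0$ lowest-numbered machines of $G$. For signs $v\in\{-1,1\}^m$ attached to the cells, let
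\[
\Lambda_G(v,y)=\frac1P\sum_{i\subset G}v_{\mathrm{cell}(i)}\,y_i .
\]
We use two statistics:
\begin{equation}\label{eq:F}
\begin{aligned}
F_1(y)&=\begin{cases}\max_v\Tm_G\Lambda_G(v,y), & n\le N_b^{1-1/a}\quad\text{(small machines)},\\
\Tm_G\max_v\Lambda_G(v,y), & n> N_b^{1-1/a}\quad\text{(large machines)},\end{cases}\\
F_2(y)&=\Tm_G\ P^{-1}\sum_{i\subset G}|y_i| .
\end{aligned}
\end{equation}

For a regional partition, each machine forms its own cells and $p=P/J$ tuples from its own sites, as specified in Section~\ref{sec:pf4}. Machine $j$ sends the two numbers
\[
T_{1j}=\frac1p\sum_{\text{cells }Q\text{ of }j}\Big|\sum_{i\in Q}y_i\Big|,\qquad T_{2j}=\frac1p\sum_{i\text{ of }j}|y_i| .
\]
We then set $F_1=\tm_j T_{1j}$ and $F_2=\tm_j T_{2j}$, where $\tm$ is the ordinary mean after deleting the $2k_0$ largest and $2k_0$ smallest values.

\subsection{Calibration}

Trimming introduces a bias that can be far larger than the optimal error. We remove it by matching the statistics to their model expectations, as in indirect inference (Genton and Ronchetti, 2003). With the sites and partition held fixed, let $g_k(x)=\E F_k(xu+e)$ for $k=1,2$. These functions do not depend on the data. From the reported contrasts $y'$, we compute
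\begin{equation}\label{eq:est}
(\hat\sigma,\hat\tau)\in\arg\min_{\sigma,\tau}\ \Big\{\rho^{-1}\big|F_1(y')-\tau g_1(\sigma/\tau)\big|+\big|F_2(y')-\tau g_2(\sigma/\tau)\big|\Big\},
\end{equation}
with the minimum taken over the parameter space. This is our estimator when $b\le\gamma J$. When $b>\gamma J$, each machine applies the method to its own data alone, and we take the median of the $J$ estimates.

\begin{remark}[Networks]
No server is needed. If the network has vertex connectivity at least $2b+1$, each honest machine can recover the report of every other honest machine by a majority vote over disjoint paths (Dolev, 1982). Faulty machines may send different reports to different recipients. Because the risk contains a supremum over $z'$, our bounds hold for all honest machines simultaneously.
\end{remark}

\begin{remark}[Cost]
Once $g_1$ and $g_2$ are tabulated, the regional method needs $O(n)$ operations and one pair of numbers per machine, followed by a sort. The statistics \eqref{eq:F} use the individual observations, and direct evaluation takes exponential time. Their role is to identify the statistical limit.
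\end{remark}

\section{Theory}\label{sec:theory}

We first treat general Gaussian and low-rank models (Theorems~\ref{thm:lower} and~\ref{thm:lowrank}). We then give the Mat\'ern rate (Theorem~\ref{thm:main} and Corollary~\ref{cor}) and the effect of the partition (Theorem~\ref{thm:regional}).

Fix $A\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $\nu$ and $A$, and also on $\zeta$ in Theorem~\ref{thm:regional}. The symbol $\asymp$ means equality up to such constants. For a positive semidefinite matrix $\Gamma$ with eigenvalues $\lambda_k$, and for $t\ge0$, define
\[
\I_\Gamma(t)=\sum_k\frac{\lambda_k^2}{(1+\lambda_k)(1+\lambda_k+t)} .
\]

\begin{assumption}\label{as:par}
We have $d\le3$ and $0\le b\le J/3$, and $\nu>0$ is known. The unknown $\sigma,\tau,\kappa$ lie in $[1/A,A]$. The unknown $\mu$ has continuous derivatives of all orders up to $\ell$, bounded by $A$.
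\end{assumption}

\begin{assumption}\label{as:sites}
Every cube $Q\subset[0,1]^d$ of volume $|Q|\ge N^{-1/a}$ contains at least $N|Q|/A$ sites.
\end{assumption}

\begin{assumption}\label{as:reg}
In the regional partition, $S_j=S_0+x_j$ for a set $S_0$ and shifts $x_j$. There is a cube $Q_0$ of side $1/(2L)$ such that $Q_0+x_j$ lies in the region of machine $j$ for every $j$. Every cube $Q\subset Q_0$ with $|Q|\ge(nR)^{-1/a}$ contains at least $nR|Q|/A$ points of $S_0$.
\end{assumption}

\begin{remark}
For a suitable $A$, Assumption~\ref{as:sites} covers grids and jittered grids. With high probability, it also covers samples from a density bounded below. Assumption~\ref{as:reg} covers gridded data in which the machines of a region hold interleaved subgrids. Neither assumption is used for the lower bounds.
\end{remark}

\begin{theorem}[Lower Bound]\label{thm:lower}
The following hold for every partition.
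\begin{enumerate}
\item[(i)] Let $z\sim\mathcal N(0,\sigma^2\Gamma+I)$ with $\sigma\in[1/A,A]$, where $\Gamma$ is any known covariance matrix. Then $\Risk\ge\frac1{48}\min\{1,\I_\Gamma(b^2/J)^{-1/2}\}$.
\item[(ii)] In model \eqref{eq:model}, under Assumption~\ref{as:par}, $\Risk\ge cN_b^{-d/(4\nu+2d)}$ for every set of sites.
\end{enumerate}
\end{theorem}

The quantity $\I_\Gamma(0)/2$ is the Fisher information for $\sigma^2$ at $\sigma=1$. Theorem~\ref{thm:lower} says that faults add $b^2/J$ to the nugget in one of its two factors. The proof splits a change in $\sigma$ into two parts. One part is hidden by sampling variation. The other moves the field so little that only $b$ machines need to alter their data. Couplings in Hamming distance are a standard route to such bounds for independent samples (Acharya et al., 2021). The next result shows that $\I_\Gamma$ is the right quantity for every spectrum.

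\begin{theorem}[Low-Rank Models]\label{thm:lowrank}
In model \eqref{eq:lowrank} with $\sigma\in[1/A,A]$, suppose that $B_j^\top B_j\preceq(A/J)B^\top B$ for all $j$ and that $1\le b\le J/(4A)$. Put $\Gamma=BKB^\top$ and $t_*=(b^2/J)\log(\mathrm eJ/b)$. There is an estimator, depending only on the summaries $B_j^\top B_j$ and $B_j^\top z_j$, whose risk is at most $C\,\I_\Gamma(t_*)^{-1/2}$.
\end{theorem}

The bounds in Theorems~\ref{thm:lower} and~\ref{thm:lowrank} differ by at most a factor of order $\sqrt{\log(\mathrm eJ/b)}$. A flat spectrum with small eigenvalues corresponds to the testing problem of Narayanan (2022) and Canonne et al.\ (2023), and our proof adapts their comparison of subsets. For the Mat\'ern model we remove both the logarithm and the condition on the machines.

\begin{theorem}[Minimax Rate]\label{thm:main}
In model \eqref{eq:model}, under Assumptions~\ref{as:par} and~\ref{as:sites}, the random partition has
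\[
\Risk\asymp\left(\frac1N+\frac{b^2}{NJ}\right)^{d/(4\nu+2d)}
\]
for all $n\ge1$ and $J\ge1$. The estimator of Section~\ref{sec:method} attains this rate. If $n\le N_b^{1-1/a}$, the same is true for every partition.
\end{theorem}

Thus the centralized rate survives exactly when $b=O(\sqrt J)$. Beyond that point, the whole network is worth as much as $(J/b)^2$ honest machines that pool their data. Taking $n=1$ answers the classical question about outliers. It also gives the cost of privacy, which is another motive for keeping spatial data on separate machines. Recall that a randomized estimator is $\epsilon$-differentially private if changing one response multiplies the probability of any output event by at most $\exp(\epsilon)$ (Dwork et al., 2006).

\begin{corollary}[Outliers and Privacy]\label{cor}
Suppose that Assumptions~\ref{as:par} and~\ref{as:sites} hold with $n=1$.
\begin{enumerate}
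\item[(i)] If $b$ observations may be replaced, then $\Risk\asymp(N^{-1/2}+b/N)^{d/(2\nu+d)}$.
\item[(ii)] Let $3/N\le\epsilon\le1$. Without faults, the minimax absolute error among $\epsilon$-differentially private estimators is of order $\{N^{-1/2}+(N\epsilon)^{-1}\}^{d/(2\nu+d)}$.
\end{enumerate}
\end{corollary}

A small fraction of outliers therefore costs a fractional power of that fraction, whereas the cost is linear in regular models for independent data. Our last result shows that the partition matters when machines are large.

\begin{theorem}[Regional Partitions]\label{thm:regional}
Fix $\zeta\in(0,1)$. In model \eqref{eq:model}, under Assumptions~\ref{as:par} and~\ref{as:reg}, suppose that $A^{-1}\min(J,J^2/b^2)\le R\le(nR)^{(1-\zeta)/a}$. Then
\[
\Risk\asymp\Big(1+\frac{b\sqrt R}{J}\Big)(nR)^{-d/(4\nu+2d)} .
\]
The upper bound is attained with two numbers sent per machine. The lower bound does not require Assumption~\ref{as:reg}.
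\end{theorem}

For the area-based partition, the rate is $(1+b/\sqrt J)N^{-d/(4\nu+2d)}$. This exceeds the optimum by the factor $(1+b/\sqrt J)^{2\nu/(2\nu+d)}$, whatever estimator is used. For example, take the exponential covariance in the plane and let a fixed fraction of the machines be faulty. The error is then $N^{-1/3}J^{1/2}$ under division by area and $N^{-1/3}J^{1/3}$ under random division.

On the other hand, choosing $R\asymp\min(J,J^2/b^2)$ gives the rate of Theorem~\ref{thm:main}. When about $\max(1,b^2/J)$ machines share each region, a calibrated trimmed mean of local summaries is rate-optimal among all partitions, networks and estimators.

\section{Conclusion}\label{sec:conc}

We have determined how many faulty machines inference for a Mat\'ern field can tolerate and what further faults cost. The partition, which made little difference in earlier experiments without faults, changes the rate. A suitable overlap between machines gives optimal resilience with very little communication.

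Several questions remain. We have no polynomial-time estimator that attains the exact rate under a random partition, and we do not know whether the logarithm in Theorem~\ref{thm:lowrank} is needed for some spectra. Our constants are not sharp, and we have not studied finite-sample behavior numerically. Unknown smoothness, rough covariates and an unknown number of faults are also left for future work.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Acharya, J., Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

Bauerschmidt, R. (2013). A simple method for finite range decomposition of quadratic forms and Gaussian fields. \emph{Probab. Theory Related Fields} 157, 817--845.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

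Chen, H.-S., Simpson, D. G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. \emph{Statist. Sinica} 10, 141--156.

Cressie, N. and Hawkins, D. M. (1980). Robust estimation of the variogram: I. \emph{Math. Geol.} 12, 115--125.

Dolev, D. (1982). The Byzantine generals strike again. \emph{J. Algorithms} 3, 14--30.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{Proc. TCC}.

Fang, J., Dong, W. and Yi, K. (2022). Shifted inverse: a general mechanism for monotonic functions under user differential privacy. \emph{Proc. CCS}.

Genton, M. G. (1998). Highly robust variogram estimation. \emph{Math. Geol.} 30, 213--221.

Genton, M. G. and Ronchetti, E. (2003). Robust indirect inference. \emph{J. Amer. Statist. Assoc.} 98, 67--76.

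Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. \emph{Proc. TCC}.

Katzfuss, M. and Hammerling, D. (2017). Parallel inference for massive distributed spatial data using low-rank models. \emph{Stat. Comput.} 27, 363--375.

Lamport, L., Shostak, R. and Pease, M. (1982). The Byzantine generals problem. \emph{ACM Trans. Program. Lang. Syst.} 4, 382--401.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Li, C., Sun, S. and Zhu, Y. (2024). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. \emph{J. Amer. Statist. Assoc.} 119; arXiv:2207.10239.

Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

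Narayanan, S. (2022). Private high-dimensional hypothesis testing. \emph{Proc. COLT}.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with a Mat\'ern kernel. arXiv:2611.29841.

Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. \emph{Proc. ITCS}.

Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025a). Decentralized inference for spatial data using low-rank models. arXiv:2502.00309.

Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025b). Scalable asynchronous federated modeling for spatial data. arXiv:2510.01771.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{J. R. Stat. Soc. B} 83, 1044--1070.

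Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. \emph{Proc. ICML}.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.
\par}

\newpage
\part*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

The lemmas used below are stated and proved in Section~\ref{sec:tech}. The loss is bounded by $A$, so in proving an upper bound we may assume that the claimed rate is smaller than any given constant.

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:lowrank}}

We use the following two-point bound. Let $z^0$ and $z^1$ be data under $\sigma^2=1$ and $\sigma^2=1+\delta$, where $0<\delta\le1$. Suppose that they can be coupled so that $d_H(z^0,z^1)\le b$ with probability at least $1/2$. On this event the adversary can report $z^1$ under either hypothesis. The two risks then sum to at least $(\sqrt{1+\delta}-1)/2\ge\delta/6$, and hence
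\begin{equation}\label{eq:two}
\Risk\ge\delta/12 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), apply Lemma~\ref{le:couple} with $t=b^2/J$ and $\delta=\frac14\min\{1,\I_\Gamma(t)^{-1/2}\}$. Then $\PP(z^0\ne z^*)\le1/4$ and $\E d_H(z^*,z^1)\le b/4$. By Markov's inequality, $d_H(z^0,z^1)\le b$ with probability at least $1/2$, and \eqref{eq:two} applies.

For (ii), take $\mu=0$ and $\kappa=\tau=1$, and let $\Gamma$ be the covariance of $w_1$ at the sites. Note that $N_b\ge1$. Cover the domain with at most $(2/h)^d$ cubes of side $h=N_b^{-1/(2\nu+d)}$. On each cube, interpolate $w_1$ at fixed nodes by a polynomial of degree less than $\ell$. By Lemma~\ref{le:tail}(b), the residual has variance at most $Ch^{2\nu}$ at every site. Lemma~\ref{le:tail}(a) gives
\[
\I_\Gamma(b^2/J)\le C(h^{-d}+N_bh^{2\nu})=2CN_b^{1/a},
\]
and (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowrank}]
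After a change of basis, $B^\top B=I$ and $K=\mathrm{diag}(\lambda_k)$. Write $\I=\I_\Gamma(t_*)$, which we may assume exceeds one. Let $W$ be diagonal with entries $W_k=\lambda_k/\{(1+\lambda_k)(1+\lambda_k+t_*)\}$. Then
\begin{equation}\label{eq:W}
\sum_kW_k\lambda_k=\sum_kW_k^2(1+\lambda_k)(1+\lambda_k+t_*)=\I,\qquad t_*\|W\|_{\mathrm{op}}\le1 .
\end{equation}
For $|G|\ge J-2b$, the matrix $H_G=\sum_{j\in G}B_j^\top B_j$ satisfies $H_G\succeq(1-2Ab/J)I\succeq I/2$. Put
\[
x_G=H_G^{-1}\sum_{j\in G}B_j^\top z_j,\qquad T_G=\{x_G^\top Wx_G-\tr(WH_G^{-1})\}/\I .
\]
We estimate $\sigma^2$ by $\min_{|E|\le b}\max_{|E'|\le b}T_{[J]\setminus(E\cup E')}$, computed from the reports and projected onto $[A^{-2},A^2]$. Either $E$ or $E'$ can be taken to be the faulty set. Hence, before projection, the estimate lies between the smallest and largest $T_G$ of the uncorrupted data.

By \eqref{eq:W}, $T_{[J]}$ has mean $\sigma^2$ and variance at most $C/\I$. Let $x=x_{[J]}$ and $r_G=x_G-x$. The Gaussian family $(r_G)$ is uncorrelated with $x$, and so independent of it. Also $\Cov(r_G)=H_G^{-1}-I\preceq(4Ab/J)I$, and
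\[
\I\,(T_G-T_{[J]})=2x^\top Wr_G+\{r_G^\top Wr_G-\E r_G^\top Wr_G\}.
\]
The logarithm of the number of sets $G$ is at most $H=2b\log(\mathrm eJ/b)$, and $Hb/J=2t_*$. Apply the Gaussian maximal inequality to the first term, conditionally on $x$. Apply the weighted chi-square bound of Laurent and Massart (2000, Lemma~1) and a union bound to the second. This gives
\[
\I\,\E\max_G|T_G-T_{[J]}|\le C\big(\sqrt{t_*}\,\E\|Wx\|+\sqrt{t_*}\,\|W\|_F+t_*\|W\|_{\mathrm{op}}\big)\le C(\sqrt\I+1),
\]
where the last step uses \eqref{eq:W}. The square root is Lipschitz on $[A^{-2},A^2]$, so the theorem follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}(ii). In Steps 1--3 the partition is arbitrary and fixed. The constants in Step 2 do not depend on $\gamma$ or $c_0$, which are chosen there.

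\emph{Step 1: the contrasts.} Since $\rho^2=m^{1-a}$ and $m^a\le c_0N_b$, we have
\begin{equation}\label{eq:scale}
\frac mN\le c_0\rho^2,\qquad \frac{b}{J\rho\sqrt n}\le m^{-1/2},\qquad m\asymp N_b^{1/a}.
\end{equation}
For small $c_0$, each box has volume at least $N^{-1/a}$. By Assumption~\ref{as:sites}, we may take $M=\lceil N|U_0|h^d/A\rceil$, so that $cN\le P=mM\le N$.

By Lemma~\ref{le:trim}, $F_1$ and $F_2$ are positively homogeneous and $1$-Lipschitz for $\|\cdot\|_P$. We have $h^2\le m^{-1/2}$ because $d\le3$. Lemmas~\ref{le:contrast} and~\ref{le:calib}(a) therefore give
\begin{equation}\label{eq:clean}
\E|F_k(y)-\tau g_k(\sigma/\tau)|\le C\rho m^{-1/2},\qquad k=1,2 .
\end{equation}

\emph{Step 2: the slope of $g_1$.} We verify condition \eqref{eq:cond} of Lemma~\ref{le:calib}. Let $\Lambda(v,y)$ be the signed average over all $P$ tuples, and put
\[
Y=\max_v\Lambda(v,u),\qquad Z=\max_{v,G}|\Lambda_G(v,u)-\Lambda(v,u)| .
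\]
By Lemma~\ref{le:contrast}(a) and (b), $c\rho\le\E Y\le C\rho$. Each $\Lambda_G$ omits at most $3k_0n\le C\gamma P$ tuples. The Cauchy--Schwarz inequality gives $Z\le C\sqrt\gamma\|u\|_P$, so $\E Z\le C\sqrt\gamma\rho$. Let $x<x'$ lie in $[A^{-2},A^2]$.

For small machines, let $V=\max_v|\Tm_G\Lambda_G(v,e)|$. For each $v$, $\Tm_G\Lambda_G(v,e)$ is an odd function of $e$ and is $P^{-1/2}$-Lipschitz in the Euclidean norm. It therefore has mean zero and is sub-Gaussian. There are $2^m$ sign vectors, so $\E V\le C\sqrt{m/N}\le C\sqrt{c_0}\,\rho$. By Lemma~\ref{le:trim}(b), for every $v$,
\[
|\Tm_G\Lambda_G(v,xu+e)-x\Lambda(v,u)|\le xZ+V .
\]
Thus a maximizer $v^*$ in $F_1(xu+e)$ satisfies $\Lambda(v^*,u)\ge Y-2Z-2V/x$. Using $v^*$ at $x'$ and applying Lemma~\ref{le:trim}(b) again, we obtain
\begin{equation}\label{eq:slope}
F_1(x'u+e)-F_1(xu+e)\ge(x'-x)(Y-3Z-2V/x).
\end{equation}

For large machines, let $V=\max_{v,G}|\Lambda_G(v,e)|$. This is a maximum over at most $2^{m+J}$ centered normal variables, so
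\begin{equation}\label{eq:maxnoise}
\E\max_{v,G}|\Lambda_G(v,e)|\le C\big(\sqrt{m/N}+n^{-1/2}\big).
\end{equation}
In this case $n\rho^2\ge c_0^{-(1-1/a)}$. Hence $\E V/\rho$ is as small as we wish when $c_0$ is small. Any seminorm $\Phi$ satisfies, by convexity and the triangle inequality,
\begin{equation}\label{eq:semi}
\frac{\Phi(x'u+e)-\Phi(xu+e)}{x'-x}\ge\frac{\Phi(xu+e)-\Phi(e)}{x}\ge\Phi(u)-\frac{2\Phi(e)}x .
\end{equation}
Apply this to $\Phi_G=\max_v\Lambda_G(v,\cdot)$, for which $\Phi_G(u)\ge Y-Z$ and $\Phi_G(e)\le V$. Lemma~\ref{le:trim}(b) then gives \eqref{eq:slope} again.

In both cases, choose $\gamma$ and $c_0$ small and take expectations in \eqref{eq:slope}. This yields $g_1(x')-g_1(x)\ge c\rho(x'-x)$. Moreover, $|g_1(x)|\le x\E(Y+Z)+\E V\le C\rho$. Finally, $F_2(e)\ge P^{-1}\sum_i|e_i|-C\sqrt\gamma\|e\|_P$, so $g_2(x)\ge c-C\rho$. Thus \eqref{eq:cond} holds once $N_b$ is large.

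\emph{Step 3: faults among small machines.} Let $b\le\gamma J$, so that $b\le k_0$. By Lemma~\ref{le:trim}(c), faults change a trimmed mean by at most $b/(\gamma J)$ times the oscillation over $G$ of the uncorrupted array. For small machines, $\rho\le Cn^{-1/2}$. By \eqref{eq:maxnoise},
\[
\E\max_v\osc_G\Lambda_G(v,y)\le2\E\|y-\tau e\|_P+2\tau\E\max_{v,G}|\Lambda_G(v,e)|\le Cn^{-1/2}.
\]
The array defining $F_2$ has oscillation at most $\|y\|_P$, whose mean is at most $C\le C/(\rho\sqrt n)$. Consequently,
\begin{equation}\label{eq:fault}
\E\sup_{z'}\big\{\rho^{-1}|F_1(y')-F_1(y)|+|F_2(y')-F_2(y)|\big\}\le\frac{Cb}{J\rho\sqrt n}.
\end{equation}

\emph{Step 4: faults among large machines.} Again let $b\le\gamma J$. Generate the random partition from a uniform permutation $\pi$ by giving site $s$ to machine $\lceil\pi(s)/n\rceil$. We use the following consequence of Talagrand (1995, Theorem~5.1). If $|\Psi(\pi)-\Psi(\pi')|\le\sum_s\theta_s1\{\pi(s)\ne\pi'(s)\}$ for all $\pi,\pi'$, then
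\[
\PP(|\Psi-\mathrm{median}(\Psi)|\ge x)\le4\exp\Big\{-x^2\Big/\Big(16\sum_s\theta_s^2\Big)\Big\}.
\]
Condition on $z$. For fixed $G$, both $\Phi_G(y)$ and $P^{-1}\sum_{i\subset G}|y_i|$ satisfy the hypothesis. One takes $\theta_s=|y_i|/P$ when $s$ belongs to tuple $i$, and $\theta_s=0$ for unused sites. Thus $\sum_s\theta_s^2=(q+1)\|y\|_P^2/P$.

Every $G$ uses exactly $J-3k_0$ machines, so the conditional law, and with it the median, is the same for all $G$. A union bound over at most $2^J$ sets shows that both arrays have expected oscillation at most $C\sqrt{J/N}\,\E\|y\|_P\le Cn^{-1/2}$. Hence \eqref{eq:fault} holds here too.

For $b\le\gamma J$, Lemma~\ref{le:calib}(b) together with \eqref{eq:scale}, \eqref{eq:clean} and \eqref{eq:fault} now bounds the risk by $Cm^{-1/2}\le CN_b^{-1/(2a)}$.

\emph{Step 5: many faults.} Let $b>\gamma J$, so that $N_b\le n/\gamma^2$. If $n\le N_b^{1-1/a}$, then $N_b$ is bounded and there is nothing to prove. Otherwise the partition is random, and machine $j$ uses the above construction with $(N,J,b,A)$ replaced by $(n,1,0,2A)$.

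This requires each of at most $Cn$ boxes $Q$, with $|Q|\ge n^{-1/a}$, to contain at least $n|Q|/(2A)$ sites of $S_j$. The counts are hypergeometric with mean at least $n|Q|/A$. By Hoeffding (1963), the requirement fails with probability at most $Cn\exp(-cn^{1-1/a})$. In that event the machine reports $1$. Its estimate therefore satisfies $\E|\hat\sigma_j-\sigma|\le Cn^{-1/(2a)}$.

At least $J/2-J/3$ honest estimates lie weakly on each side of the reported median. Hence
\begin{equation}\label{eq:median}
|\mathrm{median}-\sigma|\le\frac6J\sum_j|\hat\sigma_j-\sigma|,
\end{equation}
where the sum uses the uncorrupted estimates. The risk is at most $Cn^{-1/(2a)}\le CN_b^{-1/(2a)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) is Theorem~\ref{thm:main} with $J=N$. For (ii), put $b=\lfloor1/\epsilon\rfloor$. Private outputs on two datasets that differ in at most $b$ entries have probabilities within a factor $\mathrm e$. The coupling used for Theorem~\ref{thm:lower} thus gives \eqref{eq:two} with an extra factor $1/\mathrm e$, which proves the lower bound.

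For the upper bound we use a Lipschitz extension, as in Kasiviswanathan et al.\ (2013). Choose $h$ and $F_k$ as for this $b$, and let $\mathcal E=\{z:\|y\|_P\le C_1\}$. Applying Lemma~\ref{le:calib}(a) to $\|\cdot\|_P$ shows that $\PP(z\notin\mathcal E)\le Cm^{-1/2}$ for a large constant $C_1$.

On $\mathcal E$, all entries of the trimmed arrays are bounded by $C_1$. Hence the values of $F_k$ at $z,z'\in\mathcal E$ differ by at most $C_2d_H(z,z')/N$. This follows from Lemma~\ref{le:trim}(c) when $d_H\le k_0$, and from boundedness otherwise. The function $\inf_{z'\in\mathcal E}\{F_k(y')+C_2d_H(z,z')/N\}$ agrees with $F_k$ on $\mathcal E$ and has sensitivity $C_2/N$ everywhere.

Adding independent Laplace noise of scale $2C_2/(N\epsilon)$ to the two extended statistics makes them jointly $\epsilon$-private. Insert the noisy values in \eqref{eq:est}. By Lemma~\ref{le:calib}(b), \eqref{eq:clean} and \eqref{eq:scale}, the error is at most $C\{m^{-1/2}+(N\epsilon\rho)^{-1}\}\le Cm^{-1/2}$.
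\end{proof}

\section{Proof of Theorem \ref{thm:regional}}\label{sec:pf4}

Write $D=(nR)^{1/a}$. By hypothesis, $D/R\ge D^\zeta$.

\subsection*{Part 1: Upper bound}

We may assume that $D$ is large. Let $1/h$ be the largest multiple of $2L$ not exceeding $(c_0nR)^{1/(2\nu+d)}$. Then $m\asymp D$ and $m/(nR)\le c_0\rho^2$. Tile $Q_0$ with $m/(2^dR)$ cells, and form $M=\lceil nR|U_0|h^d/A\rceil$ tuples per cell from $S_0$. Machine $j$ uses the translates of these tuples by $x_j$. Thus $p\asymp n$ and $P\asymp N$.

Along any segment, $\tm$ is piecewise linear, and its derivative is an average of the increments over $J-4k_0\ge J/2$ machines. It follows that $F_1$ and $F_2$ are $2$-Lipschitz for $\|\cdot\|_P$. They are also positively homogeneous. The cells overlap at most $J/R$ times, so Lemma~\ref{le:contrast}(c) gives $\|\Cov(u)\|_{\mathrm{op}}/P\le C\rho^2/m$. Hence \eqref{eq:clean} holds.

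Each $T_{1j}$ is a seminorm. By \eqref{eq:semi}, the derivative formula and the Cauchy--Schwarz inequality,
\[
\frac{F_1(x'u+e)-F_1(xu+e)}{x'-x}\ge\frac1J\sum_jT_{1j}(u)-2\sqrt\gamma\|u\|_P-\frac4{xJ}\sum_jT_{1j}(e).
\]
Here $c\rho\le\E T_{1j}(u)\le C\rho$ and $\E T_{1j}(e)\le M^{-1/2}\le C\sqrt{c_0}\,\rho$. Also $F_2(e)\ge P^{-1}\sum_i|e_i|-2\sqrt\gamma\|e\|_P$. Therefore \eqref{eq:cond} holds for small $\gamma$ and $c_0$.

Changing $b\le k_0$ entries moves each order statistic by at most $b$ places. It therefore changes $\tm_jT_j$ by at most
\[
\frac{2b}J\{T_{(J-k_0)}-T_{(k_0+1)}\}\le\frac{4b}{\gamma J}\cdot\frac1J\sum_j|T_j-\bar t|\qquad\text{for any real }\bar t .
\]
By stationarity, $\bar t_k=\E T_{kj}(\sigma u+\tau e)$ does not depend on $j$. Lemma~\ref{le:calib}(a), applied to a single machine, gives $\E|T_{kj}(y)-\bar t_k|\le C\rho\sqrt{R/m}$. By Lemma~\ref{le:calib}(b), the risk for $b\le\gamma J$ is at most $C\{m^{-1/2}+(b/J)\sqrt{R/m}\}$, as claimed.

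For $b>\gamma J$, calibrate $(T_{1j},T_{2j})$ separately on each machine. The same estimates verify \eqref{eq:cond} and give $\E|\hat\sigma_j-\sigma|\le C\sqrt{R/m}$. Inequality \eqref{eq:median} finishes this case.

\subsection*{Part 2: Lower bound}

We have $N_b\le n\min(J,J^2/b^2)\le AnR$, so Theorem~\ref{thm:lower} gives $\Risk\ge cD^{-1/2}$. It remains to prove that $\Risk\ge c(b/J)\sqrt{R/D}$ for $b\ge1$. Take $\mu=0$ and $\kappa=\tau=1$.

\emph{Splitting the field.} We use a finite range decomposition in the manner of Bauerschmidt (2013). Let $\varphi$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$, scaled so that $\int_0^\infty r^{2\alpha-1}\varphi(r)^2\,dr=1$. With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$,
\[
\langle\omega\rangle^{-2\alpha}=\int_0^\infty r^{2\alpha-1}\varphi(r\langle\omega\rangle)^2\,dr .
\]
The function $\varphi(r\langle\omega\rangle)$ is a superposition of the multipliers $\cos(x\langle\omega\rangle)$ with $|x|\le r$. The Klein--Gordon equation has unit propagation speed, so this function is the Fourier transform of a kernel $\psi_r$ supported in the ball of radius $r$. For a white noise $\mathcal W$ on $\mathbb R^d\times(0,\infty)$, we may therefore write
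\[
w_1(s)=(2\pi)^{d/2}\int r^{\alpha-1/2}\psi_r(s-x)\,\mathcal W(dx,dr).
\]

Let $\varrho_i=2^i/L$ for $0\le i\le i_1=\lceil\log_2L\rceil$, and put $\varrho_{-1}=0$. A \emph{piece} of level $i$ is the integral over $\varrho_{i-1}<r\le\varrho_i$ and over $x$ in one cube of a grid of side $\varrho_i$. It vanishes outside a cube of side $3\varrho_i$. The range $r>\varrho_{i_1}$ forms one more level, with a single piece. The pieces are independent and sum to $w_1$.

Attach to each piece the machines whose regions meet its supporting cube, and attach all machines to the last piece. Each machine is attached to at most $C$ pieces per level. We can thus split the unit nugget into independent parts. On the sites of its machines, each piece of level zero receives noise of variance $c$, and each other piece receives noise of variance $c/\log(2L)$. Any remaining noise is kept identical under the two hypotheses.

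\emph{Coupling the pieces.} Consider a piece with $J'$ machines and noise variance $\tau'^2$. Divide it by $\tau'$ and apply Lemma~\ref{le:couple} with $t=J'$. Its versions under $\sigma^2=1$ and $\sigma^2=1+\delta$ then differ on at most $2J'\delta\sqrt{\I'}$ machines in expectation, where $\I'$ is the corresponding information. Suppose that the piece has an approximation in a fixed space of dimension $p'$, with residual variance at most $v'$ at each site. Then Lemma~\ref{le:tail}(a) gives
\[
\I'\le p'+nv'/\tau'^2 .
\]
A linear functional of a piece has variance no larger than that of the stationary field obtained by dropping the restriction on $x$. We may therefore bound $v'$ by Lemma~\ref{le:tail}(b).

At level zero, interpolate on cubes of side $D^{-1/d}\le1/L$. This gives $p'\le CD/R$ and $nv'\le CnD^{1-a}=CD/R$. Hence $\I'\le CD/R$.

At a higher level, put $\varrho=\varrho_i$, or $\varrho=1$ for the last piece. For any integer $k>\nu$, rapid decay of $\varphi$ bounds the spectral density of the stationary field by $C_k|\omega|^{-2\alpha}\min(1,|\varrho\omega|^{-2k})$. Interpolate with degree less than $k$ on cubes of side $\varrho/l$, where $l=\lceil n^{1/(2k)}\rceil$. Then $p'\le C_kl^d$ and
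\[
v'\le C_k(\varrho/l)^{2k}\int|\omega|^{2k-2\alpha}\min(1,|\varrho\omega|^{-2k})\,d\omega\le C_k\varrho^{2\nu}l^{-2k}\le C_k/n .
\]
Hence $\I'\le C_kn^{d/(2k)}\log(2L)$.

Couple the pieces independently and add them. The numbers $J'$ sum to at most $CJ$ on each level, and there are at most $C\log(2L)$ levels. Therefore
\[
\E d_H(z^0,z^1)\le C_kJ\delta\big\{\sqrt{D/R}+n^{d/(4k)}\log^{3/2}(2L)\big\}.
\]
We have $n\le D^a$, $L\le D$ and $D/R\ge D^\zeta$. Choosing $k>\max\{\nu,ad/(2\zeta)\}$ bounds the right side by $CJ\delta\sqrt{D/R}$. For $\delta=c(b/J)\sqrt{R/D}$ with $c$ small, this is at most $b/2$. Markov's inequality and \eqref{eq:two} complete the proof. \qed

\section{Technical Lemmas}\label{sec:tech}

\begin{lemma}[Coupling]\label{le:couple}
Let the coordinates be divided among $J$ machines, and let $t\ge0$ and $0<\delta\le1$. There are jointly distributed vectors $z^0\sim\mathcal N(0,\Gamma+I)$, $z^*$ and $z^1\sim\mathcal N(0,(1+\delta)\Gamma+I)$ such that
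\[
\PP(z^0\ne z^*)\le\delta\sqrt{\I_\Gamma(t)},\qquad \E d_H(z^*,z^1)\le\delta\sqrt{Jt\,\I_\Gamma(t)} .
\]
\end{lemma}

\begin{proof}
Put $\pi_k=(1+\lambda_k)/(1+\lambda_k+t)$. Let $z^*$ be centered Gaussian, with the eigenvectors of $\Gamma$ and with eigenvalues $1+\lambda_k+\delta\pi_k\lambda_k$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback--Leibler divergence of its law from that of $z^0$ is at most
\[
\frac14\sum_k\frac{\delta^2\lambda_k^2}{(1+\lambda_k+t)^2}\le\frac{\delta^2}4\I_\Gamma(t).
\]
Pinsker's inequality and a maximal coupling give the first bound.

Write $z^*$ and $z^1$ as Gaussian vectors $f^*$ and $f^1$ plus independent $\mathcal N(0,I/2)$ noise. Construct $f^*$ and $f^1$ from the same standard normal coordinates in the eigenbasis. Then
\[
\E\|f^1-f^*\|^2\le\sum_k\frac{\delta^2(1-\pi_k)^2\lambda_k^2}{4(\lambda_k+1/2)}\le\delta^2t\,\I_\Gamma(t).
\]
Given $f^*$ and $f^1$, the two laws of the data on machine $j$ are within total variation distance $\|f^1_j-f^*_j\|$. Couple them maximally, independently over machines. This gives $\E d_H\le\sum_j\E\|f_j^1-f_j^*\|\le\sqrt J\,\E\|f^1-f^*\|$. Finally, glue the two couplings along $z^*$.
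\end{proof}

\begin{lemma}[Approximation]\label{le:tail}
(a) Suppose that a centered vector with covariance $\Gamma$ equals $f'+f''$, where $f'$ lies in a fixed subspace of dimension $p'$. Then $\I_\Gamma(t)\le p'+\E\|f''\|^2/(1+t)$.

(b) Let $\Delta$ be a combination of point evaluations in a cube of side $h$. Suppose that its coefficients have absolute sum at most $C$ and that it annihilates polynomials of degree less than $k$. If $w$ is centered and stationary with spectral density $f$, then
\[
\E(\Delta w)^2\le C_k\int\min(1,|h\omega|^{2k})f(\omega)\,d\omega .
\]
If $f(\omega)\le|\omega|^{-2\beta-d}$ with $0<\beta<k$, this is at most $C_{k,\beta}h^{2\beta}$.
\end{lemma}

\begin{proof}
In (a), the eigenvalues after the $p'$ largest sum to at most $\E\|f''\|^2$. Each term of $\I_\Gamma(t)$ is at most $\min\{1,\lambda_k/(1+t)\}$. In (b), Taylor's theorem bounds the modulus of $\Delta$ applied to $s\mapsto\exp(\mathrm i\omega^\top s)$ by $C_k\min(1,|h\omega|^k)$. The last claim follows by scaling.
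\end{proof}

\begin{lemma}[Contrasts]\label{le:contrast}
Under Assumption~\ref{as:par}, the contrasts have the following properties.
\begin{enumerate}
\item[(a)] $\E u_i^2\le C\rho^2$.
\item[(b)] $\E|M^{-1}\sum_{i\in Q}u_i|\ge c\rho$ for each cell $Q$.
\item[(c)] If the cells form $r$ families, each with disjoint interiors, then $\|\Cov(u)\|_{\mathrm{op}}\le CrM\rho^2$.
\item[(d)] The fields $w_\kappa$ and $w_1$ can be coupled so that $\E(y_i-\sigma u_i-\tau e_i)^2\le C\rho^2h^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{le:tail}(b) with $\beta=\nu$. For (d), build both fields from the same spectral white noise. Their difference has spectral density
\[
\{(\kappa^2+|\omega|^2)^{-\alpha/2}-(1+|\omega|^2)^{-\alpha/2}\}^2\le C|\omega|^{-2\alpha-4}.
\]
Apply Lemma~\ref{le:tail}(b) with $\beta=\nu+2<\ell$, and note that $|\Delta_i\mu|\le Ch^\ell\le C\rho h^2$.

For (b) and (c) we use duality. For any finite combination $\Delta$ of point evaluations, the standard deviation of $\Delta w_1$ is a fixed multiple of $\sup\{\Delta f:\|f\|_{H^\alpha(\mathbb R^d)}\le1\}$. Take a smooth bump equal to one on $U_0$ and zero on $U_1,\ldots,U_q$, and rescale it to the cell $Q$. The result $f$ satisfies $\|f\|_{H^\alpha}\le Ch^{-\nu}$ and $\Delta_if=\beta_i\ge c$ for all $i\in Q$. This proves (b), since the average is a centered normal variable.

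Next, $d/2<\alpha\le\ell$. The Sobolev embedding and the Bramble--Hilbert lemma, including fractional orders (Dupont and Scott, 1980), give
\[
\inf_{\deg p<\ell}\ \sup_Q|f-p|\le Ch^{\alpha-d/2}|f|_{H^\alpha(Q)} ,
\]
where $|\cdot|_{H^\alpha(Q)}$ is the top-order seminorm. Hence $|\Delta_if|\le C\rho|f|_{H^\alpha(Q)}$ for $i\in Q$. Squared seminorms over disjoint cells sum to at most $C\|f\|^2_{H^\alpha}$. Therefore $\sum_i(\Delta_if)^2\le CrM\rho^2\|f\|^2_{H^\alpha}$, which is (c) by duality.
\end{proof}

\begin{lemma}[Trimming]\label{le:trim}
Let $T$ and $T'$ be arrays, and put $\osc T=\max_GT_G-\min_GT_G$.
\begin{enumerate}
\item[(a)] The map $\Tm$ is odd and positively homogeneous.
\item[(b)] $\min_G(T'_G-T_G)\le\Tm T'-\Tm T\le\max_G(T'_G-T_G)$.
\item[(c)] Suppose that $|\mathcal B|\le b\le k_0$ and that $T'_G=T_G$ whenever $G\cap\mathcal B=\emptyset$. Then $|\Tm T'-\Tm T|\le b\,(k_0+1)^{-1}\osc T$.
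\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. Part (b) holds because each $T^{(k)}$ is monotone in $T$ and commutes with adding a constant.

For (c), let $k+b\le3k_0$, and let $E$ attain the minimum in $T^{(k)}$. Use $E\cup\mathcal B$ as the first deleted set in $T'^{(k+b)}$. For every $|E'|\le3k_0-k-b$,
\[
T'_{[J]\setminus(E\cup\mathcal B\cup E')}=T_{[J]\setminus(E\cup(\mathcal B\cup E'))}\le T^{(k)},
\]
because $|\mathcal B\cup E'|\le3k_0-k$. Thus $T'^{(k+b)}\le T^{(k)}$. By symmetry,
\[
T^{(k+b)}\le T'^{(k)}\le T^{(k-b)}\qquad\text{for }k_0\le k\le2k_0 .
\]
Summing over $k$ and telescoping shows that $\sum_kT'^{(k)}$ and $\sum_kT^{(k)}$ differ by at most $b\osc T$. The same holds for $-T'$ and $-T$.
\end{proof}

\begin{lemma}[Calibration]\label{le:calib}
Under Assumption~\ref{as:par}, let $F_1$ and $F_2$ be positively homogeneous and $2$-Lipschitz for $\|\cdot\|_P$.

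(a) For $k=1,2$,
\[
\E|F_k(y)-\tau g_k(\sigma/\tau)|\le C\{(\|\Cov(u)\|_{\mathrm{op}}+1)/P\}^{1/2}+C\rho h^2 .
\]

(b) Suppose that, for all $x<x'$ in $[A^{-2},A^2]$,
\begin{equation}\label{eq:cond}
g_1(x')-g_1(x)\ge c\rho(x'-x),\qquad|g_1|\le C\rho,\qquad g_2\ge c .
\end{equation}
If $\rho$ is below a constant, then for any reported values $f_1,f_2$ of the two statistics, the estimator \eqref{eq:est} satisfies
\[
|\hat\sigma-\sigma|\le C\big\{\rho^{-1}|f_1-\tau g_1(\sigma/\tau)|+|f_2-\tau g_2(\sigma/\tau)|\big\}.
\]
\end{lemma}

\begin{proof}
By homogeneity, $F_k(\sigma u+\tau e)$ has mean $\tau g_k(\sigma/\tau)$. The Gaussian Poincar\'e inequality bounds its variance by $4\|\Cov(\sigma u+\tau e)\|_{\mathrm{op}}/P$. By Lemma~\ref{le:contrast}(d), replacing $\sigma u+\tau e$ by $y$ changes it by at most $C\rho h^2$ in mean. This proves (a).

For (b), Lemma~\ref{le:contrast}(a) shows that $g_1$ and $g_2$ are $C\rho$-Lipschitz. In particular, the minimum in \eqref{eq:est} is attained. Put $x=\sigma/\tau$ and $\hat x=\hat\sigma/\hat\tau$. By \eqref{eq:cond},
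\begin{align*}
\mathcal D_1&:=\rho^{-1}|\hat\tau g_1(\hat x)-\tau g_1(x)|\ge c|\hat x-x|-C|\hat\tau-\tau|,\\
\mathcal D_2&:=|\hat\tau g_2(\hat x)-\tau g_2(x)|\ge c|\hat\tau-\tau|-C\rho|\hat x-x| .
\end{align*}
For small $\rho$, these inequalities give $|\hat x-x|+|\hat\tau-\tau|\le C(\mathcal D_1+\mathcal D_2)$. By minimality and the triangle inequality, $\mathcal D_1+\mathcal D_2$ is at most twice the objective in \eqref{eq:est} at the true parameters.
\end{proof}

\end{document}
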